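# Estimating a Distribution Function at an Unknown Boundary with Less Risk than the Empirical CDF at Every Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

The boundary distribution kernel estimator of Zhang, Li and Zhang (2020) needs known endpoints, and it can be much worse than the empirical distribution function when the density vanishes there. We construct a continuous, non-decreasing kernel estimator that uses no information on the support. It is tuned to a bound $\gamma\ge1$ on $F(1-F)|f'|/f^2$, a condition that allows zeros and poles at the endpoints and infinite tails. For every $n\ge2\lfloor\gamma\rfloor+1$ and every distribution obeying the bound, it has smaller mean squared error than the empirical distribution function at every point where $0<F<1$. For log-concave densities this covers all $n\ge3$. No estimator achieves this for $n\le2$, and no linear estimator achieves it for any $n$. As $nF(1-F)\to\infty$, the guaranteed gain is within a factor $\pi^{2/3}$ of the best possible, and we obtain the bias and variance uniformly in the location. For known endpoints, a twice continuously differentiable $F$ and bandwidths of order $n^{-1/3}$, a modified estimator also removes the leading boundary bias of Zhang, Li and Zhang and lowers their variance constant. One tuning constant is only shown to exist and is not evaluated numerically.

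*Keywords:* boundary problem, distribution function estimation, inadmissibility, mean squared error, nearest neighbour bandwidth.

## 1. Introduction

In insurance and reliability, the probabilities of interest are often small ones, attached to points near an end of the support. Usually one knows neither where that end lies nor how the density behaves there. It is then natural to ask whether a smooth estimate can be trusted at least as much as the sample proportion.

Let $X_1,\dots,X_n$ be i.i.d. with distribution function (CDF) $F$ and density $f$. The empirical CDF $F_n$ has mean squared error (MSE) $F(x)(1-F(x))/n$. The kernel estimator with bandwidth $h$ and the uniform kernel is

$$\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big)=\frac12\int_{-1}^1F_n(x+uh)\,du,\tag{1}$$

where $K$ is the uniform CDF on $[-1,1]$. At a fixed interior point its leading bias is $h^2f'(x)/6$, and its variance falls below that of $F_n$ by about $hf(x)/(3n)$. See Azzalini (1981), Reiss (1981), Falk (1983) and Jones (1990). Golubev and Levit (1996) studied second order minimax versions of this gain.

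When the support is a known interval $[a,b]$, Tenreiro (2013, 2015) and Zhang, Li and Zhang (2020) correct (1) with boundary kernels. Theorem 1 of the last paper assumes that $F$ has a continuous second derivative. It states that their estimator $\hat F_B$ increases from $\hat F_B(a)=0$ to $\hat F_B(b)=1$, and it expands the bias and variance near the endpoints. For the uniform kernel and $x=a+th$, $0\le t\le1$, the expansions are

$$\operatorname{Bias}\hat F_B(x)=\frac{t(2-t)}6f'(a+)h^2+o(h^2),\qquad \operatorname{Var}\hat F_B(x)=\frac{4t^2}{3(1+t)}f(a+)\frac hn+o\Big(\frac hn\Big).\tag{2}$$

Lyu, Ouimet and Feng (2026) find the same orders for Szász–Mirakyan estimators, with no leading variance reduction at the boundary. Moriyama (2017) gives asymptotic results for unknown endpoints.

Direct comparisons with $F_n$ go back to Read (1972). He showed that an interpolated empirical CDF is no worse than $F_n$ at almost every $x$, for a given $F$ and sufficiently large $n$. Cohen and Kuo (1985) and Yu (1989) studied admissibility under integrated losses. Zieliński (2007) used a random bandwidth to retain the Dvoretzky–Kiefer–Wolfowitz inequality. None of these results gives pointwise domination of $F_n$, at a fixed sample size, over a class such as the log-concave densities.

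Theorem 1 below does so, with an estimator that is given neither the endpoints nor the boundary behaviour of $f$. Theorem 2 shows in what respects this is best possible. Theorem 3 returns to the setting of (2) and improves both expansions.

## 2. The boundary problem relative to the empirical CDF

The orders in (2) do not protect against a large loss relative to $F_n$. Take the Beta$(2,2)$ distribution, $h\asymp n^{-1/3}$ and $x=th$ with $t\in(0,1]$ fixed. By (2), the MSE of $\hat F_B(x)$ is of order $n^{-4/3}$. That of $F_n(x)$ is of order $n^{-5/3}$, so the ratio diverges.

We use the following classes. For $\gamma\ge1$, let $\mathcal F_\gamma$ consist of the continuous CDFs that have a positive, locally Lipschitz density on $(a,b)=\{x:0<F(x)<1\}$ and satisfy

$$|g(x)|\le\gamma\ \text{ a.e. on }(a,b),\qquad g=\frac{F(1-F)f'}{f^2}.\tag{3}$$

The endpoints may be infinite. Condition (3) comes from the theory of quantile processes (Csörgő and Révész 1978; see also Laha, Miao and Wellner 2021).

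All log-concave densities belong to $\mathcal F_1$ (Dümbgen, Kolesnyk and Wilke 2017). Each beta, gamma, Pareto and Student distribution belongs to some $\mathcal F_\gamma$. So does each positive, continuously differentiable density on a compact interval.

### 2.1. The nearest neighbour distribution kernel estimator

Put $J=\lfloor\gamma\rfloor$ and $\lambda=(24/\gamma^2)^{1/3}$, and let $n\ge2J+1$. For $0<\varepsilon\le\min(1/3,\lambda)$, define

$$\delta=\frac{\varepsilon}{\log(1/\varepsilon)},\qquad\sigma(r)=\min\Big\{r^{3/4},\ \frac\lambda\varepsilon r^{2/3}\Big\}.$$

Given $x$ and $t>0$, let $j(t)$, $s(t)$ and $l(t)$ count the observations in $(-\infty,x-t]$, $(x-t,x+t)$ and $[x+t,\infty)$. Call the radius $t$ *feasible* at $x$ if

$$\min\{j(t),l(t)\}\ge J\quad\text{and}\quad s(t)\le\big\lceil\sigma\big(j(t)l(t)/n\big)\big\rceil.\tag{4}$$

Let $\rho(x)$ be the largest feasible radius, or $0$ if there is none. Our bandwidth is $H(x)=\varepsilon\rho(x)$. It is a nearest neighbour bandwidth in the sense of Loftsgaarden and Quesenberry (1965), with a number of neighbours that decreases in the tails. Shrinking the window towards the boundary is the idea of Tenreiro (2013). Here the data determine how it shrinks.

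The window never reaches the $J$ smallest or the $J$ largest observations, so we smooth these separately. Let $N=nF_n(x)$, and let $\xi$ and $\zeta$ be the distances from $x$ to the nearest observation in $(-\infty,x]$ and in $(x,\infty)$. Put

$$R^-(x)=\Big(1-\frac{\xi}{\delta(\xi+\zeta)}\Big)_+\ \text{ if }1\le N\le J,\qquad R^+(x)=\Big(1-\frac{\zeta}{\delta(\xi+\zeta)}\Big)_+\ \text{ if }n-J\le N\le n-1,$$

and let each be zero otherwise. The estimator is

$$\hat F(x)=\frac12\int_{-1}^1F_n\big(x+uH(x)\big)\,du+\frac{R^+(x)-R^-(x)}n.\tag{5}$$

It is equivariant under shifts, changes of scale and reflection.

**Proposition.** *If the observations are distinct, $\hat F$ is a continuous CDF with $\hat F(X_{(1)})=0$ and $\hat F(X_{(n)})=1$. At each $x$, at most one of $R^-(x)$, $R^+(x)$ and the difference between the first term of (5) and $F_n(x)$ is non-zero.*

*Proof.* Condition (4) passes from an interval to its subintervals. Hence $\rho$ is 1-Lipschitz. It is positive exactly on $(X_{(J)},X_{(n+1-J)})$.

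To the left of the midpoint of $X_{(J)}$ and $X_{(J+1)}$, we have $H(x)\le\varepsilon(x-X_{(J)})_+$. So the first term of (5) equals $F_n(x)$ there. Subtracting $R^-/n$ replaces the jump at $X_{(i)}$, $i\le J$, by a linear rise over the first fraction $\delta$ of the following gap. The right end is symmetric.

Between the two midpoints, $R^\pm=0$ and $H$ is positive and continuous, so $\hat F$ is continuous. It is non-decreasing because $x+uH(x)$ is increasing for each $|u|\le1$. $\square$

Write

$$v=nF(x)(1-F(x)),\qquad c_\gamma=\frac\lambda8=\frac14\Big(\frac3{\gamma^2}\Big)^{1/3}.$$

**Theorem 1.** *For each $\gamma\ge1$ there is an $\varepsilon_0(\gamma)>0$ such that the following hold for every fixed $\varepsilon\le\varepsilon_0(\gamma)$.*

*i) For $F\in\mathcal F_\gamma$, almost surely $\hat F$ is a continuous CDF that equals $F$ outside $(a,b)$.*

*ii) There is a $c(\gamma,\varepsilon)>0$ such that, for all $n\ge2\lfloor\gamma\rfloor+1$, all $F\in\mathcal F_\gamma$ and all $x$,*

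$$\operatorname{MSE}\hat F(x)\le\frac{F(x)(1-F(x))}n\Big\{1-\frac{c(\gamma,\varepsilon)}{(1+v)^{1/3}}\Big\}.\tag{6}$$

*iii) As $v\to\infty$, uniformly in $n$, $x$ and $F\in\mathcal F_\gamma$,*

$$|\operatorname{Bias}\hat F(x)|\le\Big\{\frac{\lambda^2\gamma}{24}+o(1)\Big\}\frac{v^{1/3}}n,\qquad\operatorname{Var}\hat F(x)=\frac{F(x)(1-F(x))}n\Big\{1-\frac{\lambda/6+o(1)}{v^{1/3}}\Big\},$$

$$\operatorname{MSE}\hat F(x)\le\frac{F(x)(1-F(x))}n\Big\{1-\frac{c_\gamma+o(1)}{v^{1/3}}\Big\}.\tag{7}$$

*iv) If $F\in\mathcal F_\gamma$ is fixed and $g$ is continuous on $(a,b)$ with limits at both ends, then, as $v\to\infty$, uniformly in $n$ and $x$,*

$$\operatorname{Bias}\hat F(x)=\Big\{\frac{\lambda^2g(x)}{24}+o(1)\Big\}\frac{v^{1/3}}n.$$

The proofs of all three theorems are in the Appendix.

The variance expansion in (2) degenerates when $f(a+)=0$, and (2) does not apply when $f(a+)=\infty$. Parts iii) and iv) cover both cases, including every beta distribution for a suitable $\gamma$. Part ii) also covers points beyond which only a few observations, or none, are expected. The gain in (7) equals that of (1) with the optimal local bandwidth at an interior point where $|g(x)|=\gamma$.

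If no bound $\gamma$ is available, take $\gamma_n\to\infty$ with $2\lfloor\gamma_n\rfloor+1\le n$, and $\varepsilon=\varepsilon_0(\gamma_n)$. By (6), for each $F\in\bigcup_\gamma\mathcal F_\gamma$ and all large $n$, this one sequence of estimators beats $F_n$ at all points of $(a,b)$ simultaneously.

### 2.2. Sharpness

The following limits hold even when the support is known to be $[0,1]$. An estimator of $F(x)$ is *linear* if it has the form $n^{-1}\sum_iw(X_i)$ with $w$ non-random. Kernel, boundary kernel, asymmetric kernel and Bernstein estimators with non-random smoothing parameters are all linear.

**Theorem 2.** *In i) and ii), let $x\in(0,1)$ and let $T$ be an estimator of $F(x)$.*

*i) Suppose that $\operatorname{MSE}T\le\operatorname{MSE}F_n(x)$ for all log-concave densities with support $[0,1]$. If $n\le2$, or if $T$ is linear, then $T=F_n(x)$ almost everywhere.*

*ii) Suppose that $\operatorname{MSE}T\le\operatorname{MSE}F_n(x)$ for all positive, infinitely differentiable densities on $[0,1]$. Then $T=F_n(x)$ almost everywhere, for any $n$.*

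*iii) Let $\gamma\ge1$, let $x_n\in(0,1)$ with $v_n=nx_n(1-x_n)\to\infty$, and let $T_n$ be any estimators of $F(x_n)$. There are $F=F^{(n)}\in\mathcal F_\gamma$ with support $[0,1]$ such that $nF(x_n)(1-F(x_n))\sim v_n$ and*

$$\operatorname{MSE}T_n\ge\frac{F(x_n)(1-F(x_n))}n\Big\{1-\frac{\pi^{2/3}c_\gamma+o(1)}{v_n^{1/3}}\Big\}.$$

Thus, over log-concave densities, $F_n(x)$ is inadmissible exactly when $n\ge3$, and no linear estimator dominates it. Part ii) shows that smoothness alone cannot replace a quantitative condition such as (3). Part iii) shows that the exponent $1/3$ is optimal, both in the interior and along sequences approaching the boundary with $v_n\to\infty$.

## 3. Comparison with boundary kernels when the endpoints are known

If $a$ is known and $f(a+)>0$, the variance in (2) is smaller than that of $F_n$ by a constant factor. Theorem 1 does not give a gain of this size. We now modify $\hat F$ so that it also improves on (2).

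Let $[a,b]$ be known and finite. Fix $\gamma$ and $\varepsilon$ as in Theorem 1, a sequence $h\asymp n^{-1/3}$, and a constant $M\ge3$. Take $n$ so large that $2Mh\le b-a$. On $I=[a,a+Mh]$ define

$$\hat f(y)=\frac1{nMh}\sum_{X_i\in I}\{1+12u(y)u(X_i)\},\qquad u(y)=\frac{y-a}{Mh}-\frac12,\qquad G(x)=\int_{\min(X_{(1)},x)}^x\hat f(y)\,dy.$$

The linear fit $\hat f$ is a standard boundary device (cf. Jones 1993). Let $\chi$ equal $1$ on $[a,a+h]$ and decrease linearly to $0$ at $a+2h$.

On $[a,a+2h]$, replace $\hat F$ by the blend $\chi G+(1-\chi)\hat F$, provided that the blend is non-decreasing there and

$$h/\log n\le F_n(a+h)\le h\log n.\tag{8}$$

Proceed symmetrically at $b$, and call the result $\tilde F$. By construction, $\tilde F$ is almost surely a continuous CDF with $\tilde F(a)=0$ and $\tilde F(b)=1$.

Call an endpoint *regular* if $F$ is twice continuously differentiable up to it and the density there is positive. Call it *singular* if, for some $\alpha>0$, the mass within distance $y$ of it is either $O(y^{1+\alpha})$ or at least $y^{1-\alpha}$ as $y\downarrow0$.

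**Theorem 3.** *For every $\eta>0$, the following hold if $M$ is large enough, depending only on $\eta$.*

*i) Let $F$ be any twice continuously differentiable CDF on $[a,b]$. Uniformly in $x=a+th$, $0\le t\le1$,*

$$\operatorname{Bias}\tilde F(x)=o(h^2),\qquad\operatorname{MSE}\tilde F(x)\le\eta\,t^2f(a+)\frac hn+o\Big(\frac hn\Big).$$

*The same holds at $x=b-th$, with $f(b-)$ in place of $f(a+)$.*

*ii) Let $F\in\mathcal F_\gamma$ have support $[a,b]$, and let each endpoint be regular or singular. For all $n$ beyond a threshold depending on $F$, $\tilde F$ satisfies (6) at every $x$, with a smaller positive constant.*

Part i) does not use (3). The boundary distribution kernels $K_t$ of Tenreiro (2013, 2015) and Zhang, Li and Zhang (2020) satisfy $\int_{-1}^tK_t=t$. By the Cauchy–Schwarz inequality, their variance constant $\int_{-1}^tK_t^2$ is at least $t^2/2$.

For $\eta<1/2$, $t>0$ and $f(a+)>0$, the whole MSE of $\tilde F$ is therefore asymptotically below the variance of each of those estimators. Part ii) shows that this is achieved without the loss relative to $F_n$ seen for Beta$(2,2)$. It applies to every beta distribution in $\mathcal F_\gamma$.

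## 4. Conclusion and discussion

Under (3), a distribution function can be smoothed up to an unknown boundary with a strict reduction in MSE at every point of $(a,b)$. For log-concave densities, three observations are necessary and sufficient.

The results have the following limits.

- We have not evaluated $\varepsilon_0(\gamma)$, and the value that the proof yields is very small. We make no claim about the size of the gain in moderate samples.
- For $\gamma\ge2$, we do not know whether $2\lfloor\gamma\rfloor+1$ is the least possible sample size.
- The constants in (7) and Theorem 2 iii) differ by the factor $\pi^{2/3}$.
- Theorem 3, unlike parts ii) and iii) of Theorem 1, is asymptotic for each fixed $F$.

## Appendix

Until the end of the proof of Theorem 1, the positive constants $C$, $c$ and the constants in $O(\cdot)$ depend only on $\gamma$. In particular, they do not depend on $\varepsilon$.

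Fix $F\in\mathcal F_\gamma$ and $x\in(a,b)$. Put $p=F(x)$, $q=1-p$ and $Z=N-np$. By reflection we may assume $p\le1/2$, so that $v\le np\le2v$. Let $Q=F^{-1}$, $\ell(y)=F(y)(1-F(y))/f(y)$ and $\ell=\ell(x)$. Note that $nf(x)\ell=v$.

Let $D$ be $n$ times the difference between the first term of (5) and $F_n(x)$. By the Proposition,

$$n^2\operatorname{MSE}\hat F(x)=v+\Delta_0+\Delta_1,\tag{A1}$$

where $\Delta_0=E[(Z+D)^2-Z^2]$ and $\Delta_1=E[(Z-R^-+R^+)^2-Z^2]$.

**Lemma 1.** *There is a $c_0\in(0,1/4]$, depending only on $\gamma$, such that for $|t|\le c_0\ell$ we have $x+t\in(a,b)$ and*

$$\frac12\le\frac{f(x+t)}{f(x)}\le2,\qquad\frac{f(x+t)}{f(x)}=1+O\Big(\frac{|t|}\ell\Big),\qquad f'(x+t)=g(x+t)\frac{f(x)}\ell\Big\{1+O\Big(\frac{|t|}\ell\Big)\Big\}\ \text{a.e.}\tag{A2}$$

*Moreover, for $0<y<1$,*

$$x-Q(py)\le C\ell\int_y^1w^{-\gamma}dw,\qquad Q(p+qy)-x\le\frac\ell p\int_0^y\Big(\frac{1+w/p}{1-w}\Big)^\gamma dw.\tag{A3}$$

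*Proof.* As functions on $(a,b)$,

$$\ell'=1-2F-g,\qquad(\log f)'=g/\ell,\qquad(\operatorname{logit}F)'=1/\ell.$$

Thus $\ell(\cdot)$ is $(1+\gamma)$-Lipschitz, and it is at least $\ell/2$ within distance $\ell/(2+2\gamma)$ of $x$. On that range $\operatorname{logit}F$ stays bounded, so no endpoint is reached. Integrating $(\log f)'$ gives (A2).

Next, $|(\log Q')'(u)|\le\gamma/\{u(1-u)\}$. Hence $Q'(u)\le\exp(\gamma|\operatorname{logit}u-\operatorname{logit}p|)/f(x)$, and integration gives (A3). $\square$

For $h>0$, define

$$\beta(h)=EK\Big(\frac{x-X_1}h\Big)-p=\frac12\int_0^1\{F(x+uh)+F(x-uh)-2p\}\,du,$$

$$\omega(h)=E\Big[\{K(1-K)\}\Big(\frac{x-X_1}h\Big)\Big]=h\int_{-1}^1\frac{1-u^2}4f(x+uh)\,du.$$

For $h\le c_0\ell$, (A2) gives

$$|\beta(h)|\le\frac{\gamma h^2f(x)}{6\ell}\Big\{1+O\Big(\frac h\ell\Big)\Big\},\qquad|\beta'(h)|\le\frac{Chf(x)}\ell,\qquad\omega(h)=\frac{hf(x)}3\Big\{1+O\Big(\frac h\ell\Big)\Big\}.\tag{A4}$$

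Write $\rho=\rho(x)$ and $H=\varepsilon\rho$. When $\rho>0$, put

$$S=s(\rho),\qquad\mu=F(x+\rho)-F(x-\rho),\qquad B=S\beta(H)/\mu,\qquad W=S\omega(H)/\mu.$$

When $\rho=0$, put $S=B=W=0$. By (4), $S\le\lceil N^{3/4}\rceil\le N$.

**Lemma 2.** *We have $ED=EB$, $EW=E\sum_i\{K(1-K)\}((x-X_i)/H)$ (the sum being zero if $H=0$), and*

$$\big|\Delta_0-E[-W+B^2+2ZB]\big|\le2E|B|.\tag{A5}$$

*With $Y=\min\{1,\varepsilon(1+\rho/\ell)\}$,*

$$W\le CNY,\qquad|B|+B^2+|ZB|\le CN(N+v)Y^2.\tag{A6}$$

*There is a $\kappa\in(1,2]$, depending only on $\gamma$, such that for $d=1,\dots,4$,*

$$E[N^d(1+\rho/\ell)^\kappa]\le Cv(1+v)^{J+d-1}.\tag{A7}$$

*Proof.* We condition on the observations outside the ball, as Mack and Rosenblatt (1979) do for a fixed number of neighbours.

Let $T_1<\dots<T_n$ be the distances of the observations from $x$. If $\rho>0$, then $\rho=T_{S+1}$. The event $\{\rho=T_{k+1}\}$ says that $T_{k+1}$ is feasible and $T_{k+2},\dots,T_n$ are not. It is determined by the $n-k$ farthest observations.

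Consequently, given $S$ and the observations outside $(x-\rho,x+\rho)$, the remaining $S$ observations form an i.i.d. sample from $F$ restricted to that interval. Only these contribute to $D$ or to the sum in the statement. This proves the two identities.

Let $X$ have the restricted law, and let $\theta=P(X\le x)$. Then $K((x-X)/H)$ has mean $\theta+\beta(H)/\mu$ and second moment $\theta+\{\beta(H)-\omega(H)\}/\mu$. The conditional variance of $Z+D$ therefore exceeds that of $Z$ by

$$-W+(1-2\theta)B-B\beta(H)/\mu.$$

Its conditional mean exceeds that of $Z$ by $B$. Since $|\beta(H)|/\mu\le1$, (A5) follows.

Put $z=\rho/\ell$. By (A2), $\mu\ge pq\min(z,c_0)$. If $\varepsilon z\le c_0$, then (A4) gives $W\le CS\varepsilon(1+z)$ and $|B|\le CS\varepsilon^2(1+z)^2$. In all cases $W\le S$ and $|B|\le S$. Hence $W\le CSY$ and $|B|\le CSY^2$. With $S\le N$ and $|Z|\le N+2v$, this proves (A6).

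Choose $\tau\in(\gamma-1,J)$, and then $\kappa\in(1,2]$ with $\kappa\tau<J$. If $N<J$, then $\rho=0$. Given $N\ge J$, we have $X_{(J)}=Q(pU)$, where $U$ is the $J$th smallest of $N$ uniform variables. In particular, $P(U\le u\mid N)\le N^Ju^J$. By (A3),

$$\rho\le x-X_{(J)}\le C\ell U^{-\tau}.$$

So $E[(1+z)^\kappa\mid N]\le CN^J$ when $N\ge1$. The binomial bound $EN^r\le C_r\,np(1+np)^{r-1}$ gives (A7). $\square$

**Lemma 3.** *For all $v>0$,*

$$\Delta_0\le-c\varepsilon v^{J+1}e^{-6v}+C\varepsilon^\kappa v(1+v)^{J+1}.\tag{A8}$$

*Put $m=\varepsilon\sigma(v)$, $h_0=m/\{2nf(x)\}$ and $B_0=n\beta(h_0)$. As $v\to\infty$, uniformly in $n$, $F$, $x$ and $\varepsilon$,*

$$|B_0|\le\{1+o(1)\}\frac{\gamma m^2}{24v},\qquad ED=B_0+o\Big(\frac{m^2}v+\varepsilon\Big),\qquad\Delta_0=-\frac m6+B_0^2+o(m).\tag{A9}$$

*Proof.* Since $Y^2\le\varepsilon^\kappa(1+\rho/\ell)^\kappa$, Lemma 2 gives $\Delta_0\le-EW+C\varepsilon^\kappa v(1+v)^{J+1}$.

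Consider the event that one observation lies within $\varepsilon c_0\ell/2$ of $x$, exactly $J$ lie below $x-c_0\ell$, and the other $n-1-J\ge J$ lie above $x+c_0\ell$. On this event $c_0\ell$ is feasible, so $H\ge\varepsilon c_0\ell$. The central observation then contributes at least $3/16$ to the sum in Lemma 2. By (A2), the event has probability at least

$$n\binom{n-1}J\frac{\varepsilon c_0pq}2\Big(\frac p2\Big)^J\Big(1-\frac{3p}2\Big)^n\ge c\varepsilon v^{J+1}e^{-6v}.$$

Here we used $1-3p/2\ge e^{-3p}$ for $p\le1/2$. This proves (A8).

Now let $v$ be large. We have $v^{2/3}\le\sigma(v)\le v^{3/4}$ and $\varepsilon\le m\le\lambda v^{2/3}$. Put

$$\rho_0=\frac{\sigma(v)}{2nf(x)},\qquad t_\pm=(1\pm v^{-1/5})\rho_0.$$

Then $h_0=\varepsilon\rho_0$ and $\rho_0/\ell\le v^{-1/4}$. The bound on $B_0$ follows from (A4). By (A2),

$$Es(t_\pm)=\sigma(v)\{1\pm v^{-1/5}+O(v^{-1/4})\},\quad Ej(t_\pm)=np\{1+O(v^{-1/4})\},\quad El(t_\pm)=nq\{1+O(v^{-1/4})\}.$$

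Let $A$ be the event that each of these six counts has relative deviation at most $v^{-1/4}$ from its mean. All six means are at least $v^{2/3}/2$, so Chernoff's inequality gives $P(A^c)\le C\exp(-cv^{1/6})$.

On $A$, the last quantity in (4) equals $\sigma(v)\{1+O(v^{-1/4})\}$ at both radii. Thus $t_-$ is feasible and $t_+$ is not. It follows that, on $A$,

$$H=h_0\{1+O(v^{-1/5})\},\qquad S/\mu=n\{1+O(v^{-1/5})\}.$$

Then (A4) yields, on $A$,

$$W=\frac m6\{1+o(1)\},\qquad B=B_0+O(v^{-1/5}m^2/v).\tag{A10}$$

By (A6), each of $W$, $|B|$, $B^2$ and $|ZB|$ is at most $C\varepsilon N(N+v)(1+\rho/\ell)$. By (A7), the $L^\kappa$ norm of this bound is at most $C\varepsilon v^C$. Hölder's inequality shows that all four have expectation $o(\varepsilon)$ on $A^c$.

Since $m^2/v=o(m)$ and $(m^2/v)^2\le\lambda^3m$, we obtain

$$EW=\frac m6+o(m),\qquad E|B|=o(m),\qquad EB^2=B_0^2+o(m),$$

together with the stated expansion of $ED=EB$.

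Finally, $EZ=0$ and $EZ^2=v$. Therefore

$$|E[ZB]|=|E[Z(B-B_0)]|\le C\sqrt v\,v^{-1/5}\frac{m^2}v+o(\varepsilon)+|B_0|\sqrt{vP(A^c)}.$$

The first term is $O(mv^{-1/30})$, so the right side is $o(m)$. Substitution in (A5) completes the proof. $\square$

**Lemma 4.** *There is a $v_0\in(0,1)$, depending only on $\gamma$, such that*

- *$\Delta_1\le-c\delta v$ for $v\le v_0$;*
- *$\Delta_1\le C\delta$ for $v\le1$;*
- *$|\Delta_1|+ER^-+ER^+\le C\delta e^{-cv}$ for $v\ge1$.*

*Proof.* Write $\Delta_1=\Delta^-+\Delta^+$, where

$$\Delta^-=E[R^-(R^--2N+2np)],\qquad\Delta^+=E[R^+(R^++2Z)].$$

Given $N=i$ with $1\le i\le n-1$, the distances $\xi$ and $\zeta$ are independent. By (A2) and a union bound, for all $t>0$,

$$P(\xi\le t\mid N=i)\le Cit/\ell,\qquad P(\zeta\le t\mid N=i)\le C(n-i)t/\ell.\tag{A11}$$

*The term $\Delta^+$.* The event $R^+>0$ requires $n-J\le N\le n-1$ and $\zeta\le2\delta\xi$. For $i\ge n-J\ge J+1>\gamma$, (A3) gives

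$$E[\xi/\ell\mid N=i]\le C\int_0^1w^{i-\gamma}dw\le C.$$

By (A11), $ER^+\le C\delta P(N\ge n-J)\le C\delta n^Jp^{n-J}$. As $p\le\min(1/2,v)$ and $v\le n$,

$$|\Delta^+|+ER^+\le C\delta n^{J+1}2^{-n}p^2\le C\delta v^2e^{-cv}.\tag{A12}$$

*The term $\Delta^-$ when $np\ge1/4$.* The event $R^->0$ requires $1\le N\le J$ and $\xi\le2\delta\zeta$. Since $n\ge2J+1$ and $\gamma<J+1$, we have $n-J-\gamma\ge cn$. For $i\le J$, (A3) gives

$$E[\zeta/\ell\mid N=i]\le\frac1p\int_0^1(1+w/p)^\gamma(1-w)^{n-J-\gamma}dw\le\int_0^\infty(1+y)^\gamma e^{-cnpy}dy\le C.$$

By (A11), $ER^-\le C\delta P(N\le J)\le C\delta e^{-cv}$. Hence also $|\Delta^-|\le C(1+v)ER^-\le C\delta e^{-cv}$, with a smaller $c$.

*The term $\Delta^-$ when $np<1/4$.* Here $\Delta^-\le-ER^-/2$. We have $R^-\ge1/2$ if one observation lies in $(x-\delta c_0\ell/2,x]$ and all the others exceed $x+c_0\ell$. By (A2), this has probability at least

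$$n\,\frac{\delta c_0pq}4(1-2p)^{n-1}\ge c\delta v.$$

Thus $\Delta^-\le-c\delta v$. Combining these bounds with (A12) gives all three claims. $\square$

**Proof of Theorem 1.** Part i) follows from the Proposition. It also gives (6) for $x\notin(a,b)$.

Since $m^3\le\lambda^3v^2=24v^2/\gamma^2$, (A9) gives $B_0^2\le\{1+o(1)\}m/24$. By Lemmas 3 and 4 and $\delta\le\varepsilon\le m$,

$$\Delta_0+\Delta_1\le-\{1+o(1)\}\frac m8\qquad(v\to\infty),\tag{A13}$$

uniformly in $\varepsilon$. So there is a $v_1\ge1$, depending only on $\gamma$, such that $\Delta_0+\Delta_1\le-\varepsilon v^{2/3}/9$ for $v\ge v_1$.

For smaller $v$, (A8) and Lemma 4 give

$$\Delta_0+\Delta_1\le\begin{cases}(-c\delta+C\varepsilon^\kappa)v,&v\le v_0,\\ -c\varepsilon+C\varepsilon^\kappa+C\delta,&v_0\le v\le v_1.\end{cases}$$

As $\varepsilon\to0$, we have $\varepsilon^\kappa=o(\delta)$ and $\delta=o(\varepsilon)$. Both coefficients are therefore negative for $\varepsilon\le\varepsilon_0(\gamma)$. With (A1), the three ranges prove ii).

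For fixed $\varepsilon$ and large $v$, $m=\lambda v^{2/3}$. Then (A13) gives (7). Lemmas 3 and 4 also give

$$n\operatorname{Bias}\hat F(x)=B_0+o(v^{1/3}),\qquad n^2\operatorname{MSE}\hat F(x)=v-\frac{\lambda v^{2/3}}6+B_0^2+o(v^{2/3}).$$

The bound on $B_0$ gives the bias bound in iii). Subtracting the squared bias gives the variance.

For iv), $\beta(h_0)$ is $h_0^2/6$ times a weighted average of $f'$ over $[x-h_0,x+h_0]$. On this interval $F-p=o(1)$, and $g\circ Q$ is uniformly continuous. By (A2),

$$B_0=\{g(x)+o(1)\}\frac{m^2}{24v},$$

which proves iv). $\square$

**Proof of Theorem 2.** *i)* The log-concave densities on $[0,1]$ proportional to $\exp\{-r(x-y)_+\}$ converge a.e., as $r\to\infty$, to the uniform density on $(x,1)$. The risk of $F_n(x)$ tends to zero along this sequence. By Fatou's lemma, $T=0$ a.e. on $(x,1)^n$. Similarly, $T=1$ a.e. on $(0,x)^n$. This settles $n=1$.

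If $T$ is linear, a sum of i.i.d. variables $w(X_i)$ is degenerate under each of these two uniform laws. Hence $w=0$ a.e. on $(x,1)$ and $w=1$ a.e. on $(0,x)$.

If $n=2$, choose a density proportional to $e^{ry}$ on $[0,1]$ with $F(x)=1/2$. The excess risk of $T$ is $E[(T-1/2)^2;N=1]$. So $T=1/2$ a.e. on $\{N=1\}$.

*ii)* For $\theta\in(0,1)$, consider the density equal to $\theta/x$ on $(0,x)$ and to $(1-\theta)/(1-x)$ on $(x,1)$. It is a bounded a.e. limit of positive smooth densities. By Fatou's lemma, the risk of $T$ in this family is at most $\theta(1-\theta)/n$.

The count $N$ is sufficient for $\theta$, and $N/n$ is admissible for a binomial parameter under squared error (Lehmann and Casella 1998, Chapter 5). By the Rao–Blackwell theorem, $E[T\mid N]=N/n$ and $\operatorname{Var}(T\mid N)=0$.

*iii)* Put $p=x_n$, $q=1-p$, $y=\{3\pi^2/(\gamma^2v_n)\}^{1/3}$ and $w=ypq$. On $[0,1]$, define

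$$\psi(t)=K\Big(\frac{p-t}w\Big)-p,\qquad f_\theta=1+\frac{\theta\psi}{pq},\qquad|\theta|\le\tau=2\gamma w(1-\sqrt y).$$

For large $n$, direct integration gives

$$\int_0^1\psi=0,\qquad\int_0^p\psi=pq(1-y/4),\qquad\int_0^1\psi^2=pq(1-y/3).$$

Also $|f_\theta-1|\le2\gamma y$, so $f_\theta$ is a positive density. Its derivative vanishes outside $[p-w,p+w]$. Inside this interval, $|f_\theta'|\le\gamma(1-\sqrt y)/(pq)$ and $F_\theta(1-F_\theta)=pq\{1+O(y)\}$. Hence $F_\theta\in\mathcal F_\gamma$ for large $n$. Moreover, $F_\theta(p)=p+\theta(1-y/4)$.

Give $\theta$ the prior density $\tau^{-1}\cos^2\{\pi\theta/(2\tau)\}$, whose Fisher information is $\pi^2/\tau^2$. Since $(1/f_\theta+1/f_{-\theta})/2=1+O(y^2)$, the prior mean of the Fisher information of one observation is $\{1-y/3+O(y^2)\}/(pq)$.

The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk of $T_n$ from below by

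$$\frac{(1-y/4)^2}{n\{1-y/3+O(y^2)\}/(pq)+\pi^2/\tau^2}=\frac{pq}n\Big\{1-\frac y2+\frac y3-\frac y{12}+o(y)\Big\}=\frac{pq}n\Big\{1-\frac y4+o(y)\Big\}.$$

The prior mean of $F_\theta(p)(1-F_\theta(p))$ is at most $pq$. Some $\theta$ therefore satisfies the claimed inequality, because $y/4=\pi^{2/3}c_\gamma v_n^{-1/3}$. $\square$

**Proof of Theorem 3.** Outside the two end intervals, $\tilde F=\hat F$. By symmetry, it is enough to treat $x\in[a,a+2h]$. Put $p=F(x)$. We use two preliminary facts.

First, $|D|\le S\le\lceil N^{3/4}\rceil$, and $R^\pm$ vanish when $N=0$. So, for any continuous $F$,

$$|\hat F(x)-F_n(x)|\le2N^{3/4}/n.\tag{A14}$$

Second, $\hat F(x)$ and the blend are bounded by $3$ in absolute value, and both vanish when $N=0$. Call an event *negligible* if its conditional probability given any one observation is at most $\exp(-n^c)$, for some $c>0$ and all large $n$, uniformly in the value of that observation. Such an event has probability at most $np\exp(-n^c)$ jointly with $\{N\ge1\}$. Exchanging the two estimators on it changes the bias and the MSE by

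$$O\big(np\exp(-n^c)\big).\tag{A15}$$

This is smaller than the remainders in i). It is also smaller, uniformly in $x$, than the gain in (6).

*Singular endpoint.* By Chernoff's inequality, the event (8) is negligible. So $\tilde F$ may be replaced by $\hat F$, and ii) follows from Theorem 1.

If $F$ is twice continuously differentiable and $f(a+)=0$, the endpoint is singular and $p=O(h^2)$. By (A14), $E\{\hat F(x)-F_n(x)\}^2=O(n^{-3/2})$. Thus the bias is $O(n^{-3/4})=o(h^2)$, and the MSE is $O(n^{-3/2})=o(h/n)$. This proves i) in that case.

*Regular endpoint: the blend is used.* Let $f_0=f(a+)>0$, and fix a small $\tau\in(0,1/4]$. Let $\mathcal E$ be the event that each subinterval of $I$ of length $y\ge n^{-3/4}$ holds between $(1-\tau)nf_0y$ and $(1+\tau)nf_0y$ observations. Divide $I$ into equal cells of length of order $n^{-4/5}$, and apply Chernoff's inequality to each. This shows that $\mathcal E^c$ is negligible.

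On $\mathcal E$, for large $n$, condition (8) holds, $X_{(1)}-a\le n^{-3/4}$, and $|F_n(y)-f_0(y-a)|\le\tau Mf_0h$ on $I$. Integration by parts and (A14) then give, with an absolute constant $C$,

$$\sup_I|\hat f-f_0|\le C\tau f_0,\qquad\sup_{[a,a+2h]}|G-\hat F|\le C\tau Mf_0h.$$

For $x\in[a+h,a+2h]$ and radii at most $n^{-2/5}$, the last quantity in (4) is of order $n^{4/9}$ on $\mathcal E$. So the radius $n^{-2/3}$ is feasible and $n^{-2/5}$ is not. The window $[x-H,x+H]$ therefore lies in $I$ and has length at least $n^{-3/4}$, and $R^\pm=0$.

On this range $\hat F$ is Lipschitz. Since $H$ is $\varepsilon$-Lipschitz, (5) gives, for a.e. such $x$,

$$\hat F'(x)\ge(1-\varepsilon)\frac{F_n(x+H)-F_n(x-H)}{2H}\ge\frac{f_0}2.$$

The derivative of the blend is $\chi G'+(1-\chi)\hat F'-(G-\hat F)/h$. It is at least $f_0/2-C\tau Mf_0$, which is positive for small $\tau$. On $[a,a+h]$ the blend equals $G$, which is non-decreasing. Hence the blend is used on $\mathcal E$. By (A15), it remains to bound its risk.

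*Regular endpoint: the risk.* The function $E\hat f$ is the $L^2(I)$ projection of $f$ on the linear functions. As $f'$ is continuous, $\sup_I|E\hat f-f|=o(h)$. Each of the two coefficients of $\hat f$ has variance at most an absolute multiple of $f_0/(nMh)$. Since $h^2\asymp1/(nh)$, for large $n$,

$$E\sup_I|\hat f-f|^2\le\frac{C_1f_0}{nMh},\tag{A16}$$

where $C_1$ is absolute. With $x_1=\min(X_{(1)},x)$, we have

$$G(x)-F(x)=-F(x_1)+\int_{x_1}^x(\hat f-f),\qquad EF(x_1)^2=\int_0^p2u(1-u)^ndu\le\min\Big\{\frac2{n^2},\frac{2p}{en}\Big\}.\tag{A17}$$

Now $E\int_a^x(\hat f-f)=o(h^2)$. Also $x_1-a\le2F(x_1)/f_0$. By the Cauchy–Schwarz inequality, both $EF(x_1)$ and $E|\int_a^{x_1}(\hat f-f)|$ are $O(1/n)=o(h^2)$. So $G(x)$ has bias $o(h^2)$.

At $x=a+th$, (A16) and (A17) give

$$\operatorname{MSE}G(x)\le\frac4{n^2}+\frac{2C_1}Mt^2f_0\frac hn.$$

Taking $M\ge2C_1/\eta$ proves i).

For ii), note that $(x-a)^2f_0/h\le3p$ on $[a,a+2h]$ for large $n$. By (A16), (A17) and Minkowski's inequality,

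$$\{\operatorname{MSE}G(x)\}^{1/2}\le\Big(\sqrt{2/e}+\sqrt{3C_1/M}\Big)\sqrt{p/n}\le0.9\sqrt{p/n}$$

once $M$ exceeds an absolute constant. Thus $\operatorname{MSE}G(x)\le0.9\,p(1-p)/n$ for large $n$.

The weight $\chi(x)$ is non-random, so the MSE of the blend is at most $\chi\operatorname{MSE}G+(1-\chi)\operatorname{MSE}\hat F$. Theorem 1 ii) and (A15) complete the proof. $\square$
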